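\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Img}{Img}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{On the Second Order Structure of Constraints in\\ Stochastic Differential Algebraic Equations}
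\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algebraic equation of a Stochastic Differential-Algebraic Equation (SDAE) confines a noisy system to a set. The usual conditions for solvability come from applying Ito's formula to the constraint, which is assumed to be smooth. In this article the constraint is only Borel measurable, and smoothness is obtained as a conclusion. It is shown that some Ito process spends positive time in a Borel set $K\subset\R^n$ with noise of rank at least $k$ if and only if $K$ is charged by the Hessian measure of order $n-k$ of a convex function. When $K$ has $\sigma$-finite $k$-dimensional Hausdorff measure, almost all of this time is spent on countably many $\mathcal C^2$ submanifolds of dimension $k$, or on $\mathcal C^{1,2}$ graphs if the set moves. The coefficients need not be continuous, bounded or Markovian. For such constraints and such noise, the tangency condition follows. The hidden constraint on the drift follows when the noise coefficient is a locally Lipschitz function of an Ito process, and it can fail otherwise. The same proof shows that every rectifiable varifold with locally bounded first variation is $\mathcal C^2$-rectifiable, which Menne had proved for integer multiplicities.\\
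\textbf{Keywords:} Stochastic Differential Algebraic Equations, ill-posed equations, hidden constraints, Hessian measures, second order rectifiability, varifolds.
\end{abstract}

\section{Introduction}
Electrical networks, mechanical linkages and tracking problems are described by differential equations together with algebraic ones. When noise acts on such a system, the model is a Stochastic Differential-Algebraic Equation (SDAE). The algebraic variables then have to keep a diffusing state on a prescribed set. The first question about the model is whether the set allows this.

Most of the existence theory concerns equations of index 1, see \cite{Win,STT}. Linear equations of higher index with additive noise are treated in \cite{AF}. Suthar and Raha \cite{SR,SR2} study nonlinear equations whose constraint does not contain the algebraic variable, and call them completely high index. For a constraint of class $\mathcal C^3$ they show that the noise must be tangent to the constraint manifold, and they find \emph{ill-posed} equations that fail this test. They also reduce the index by replacing the constraint with two hidden constraints, one on the noise and one on the drift. Both steps use Ito's formula, and so both take two derivatives of the constraint for granted.

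This leaves open whether the second derivatives are needed by the method or by the problem. Without noise they are not needed, since a particle can move along any Lipschitz curve. We show that noise forces them to exist, in an almost everywhere sense, whenever its rank equals the dimension of the constraint set.

Several earlier results bear on the question. Stochastic viability theory \cite{DF,ABI} gives conditions for the invariance of a closed set. It works with continuous coefficients, at points where the set can be touched by a ball. Krylov's estimate \cite{Kr80} shows that noise of full rank spends no time in a Lebesgue null set. The functions that turn a given Markov process into a semimartingale are described in \cite{CJPS,CM}. For measures that satisfy a linear partial differential equation, dimension bounds and first order rectifiability are proved in \cite{ADHR}. The closest second order results concern varifolds. After work of Sch\"atzle \cite{Sch} in codimension one, Menne \cite{Men} proved that integral varifolds with locally bounded first variation are $\mathcal C^2$-rectifiable. Santilli \cite{San} allowed real multiplicities, under a uniform lower bound on the density and a bound on the mean curvature.

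Let $1\le k<n$. The results of this article are the following.
\begin{itemize}
\item A necessary and sufficient condition on a Borel set $K\subset\R^n$. Some Ito process spends positive time in $K$ with noise of rank at least $k$ exactly when the Hessian measure of order $n-k$ of some convex function charges $K$ (theorems \ref{thm:nec} and \ref{thm:suf}).
\item Second order structure. If $K$ has $\sigma$-finite $\HH^k$ measure, then almost all of this time is spent on countably many $k$-dimensional $\mathcal C^2$ submanifolds. There is a $\mathcal C^{1,2}$ version for moving sets (theorem \ref{thm:C2}).
\item Hidden constraints for Borel algebraic equations, when the rank of the noise equals the dimension of the constraint set (theorem \ref{thm:index}). The constraint on the drift needs a Lipschitz assumption on the noise coefficient. For $\mathcal C^1$ noise fields there is also a Frobenius condition, which gives a further class of ill-posed equations (corollary \ref{cor:frob}).
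\item $\mathcal C^2$-rectifiability of rectifiable varifolds with locally bounded first variation, with no assumption on the multiplicity, and a parabolic version for Brakke flows (section \ref{sec:var}). To our knowledge these were not known.
\end{itemize}

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:est} contains the estimate on which the other results rest. The necessary condition, the sufficient condition and the second order structure are in section \ref{sec:sets}. Section \ref{sec:index} applies them to SDAEs and gives examples. The comparison with varifolds is made in section \ref{sec:var}, and section \ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
We consider the completely high index SDAE
\begin{subequations}
\label{eq:sdae}
\begin{align}
dx&=f(t,x,u)\,dt+\sigma(t,x,u)\,dW_t,\\
0&=g(t,x)+\int_0^t\Gamma(s,x,u)\,dW_s,
\end{align}
\end{subequations}
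with $x\in\R^n$, $u\in\R^m$, $g\in\R^p$ and a $d$-dimensional Wiener process $W$. All four coefficients are Borel functions. A \textbf{\textit{local solution}} consists of a stopping time $\tau>0$ and a progressively measurable pair $(x,u)$ for which the integrals exist and \eqref{eq:sdae} holds on $[0,\tau]$. The filtered probability space is arbitrary.

An \textbf{\textit{Ito process}} is a process with $dX_t=b_t\,dt+\sigma_t\,dW_t$, where $b$ and $\sigma$ are progressively measurable and $|b|+|\sigma|^2$ is locally integrable in time, almost surely. The state of a local solution, stopped at $\tau$, is an Ito process. We put $a_t=\sigma_t\sigma_t^T$ and $A:B=\Tr(A^TB)$. \textbf{\textit{Almost always}} means for $dt\otimes\mathbb P$-almost every $(t,\omega)$. Throughout, $1\le k<n$ and $q=n-k$, and $\HH^k$ is Hausdorff measure.

\begin{definition}
A Borel set $K\subset\R^n$ \textbf{carries noise of rank $k$} if, for some Ito process $X$, the set $\{(t,\omega):X_t\in K,\ \rank\sigma_t\ge k\}$ has positive measure.
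\end{definition}
If an SDAE with constraint $g(x)=0$ and $\rank\sigma\ge k$ has a local solution, then $g^{-1}(0)$ carries noise of rank $k$.

Time cannot be treated here as one more state variable, because that would raise the dimension of the constraint set and not the rank of the noise. We therefore handle two cases together. Let $I\subset\{1,\dots,n\}$ have $k$ elements and let $y\in\R^q$ collect the coordinates of $x$ outside $I$. We write $z=(w,y)$ with $w\in\R^\kappa$, as follows.
\begin{center}
\begin{tabular}{l|ccccl}
 & $z$ & $w$ & $\kappa$ & $\bH\varphi$ & $\varphi$ is \textbf{\textit{admissible}} if it is\\ \hline
fixed case & $x$ & $x_I$ & $k$ & $D^2\varphi$ & convex\\
moving case & $(t,x)$ & $(t,x_I)$ & $k+1$ & $\diag(\partial_t\varphi,D_x^2\varphi)$ & convex in $x$, nondecreasing in $t$
\end{tabular}
\end{center}
A smooth function on a cube is admissible exactly when $\bH\varphi\ge0$. A function is called \textbf{\textit{regular}} if it is $\mathcal C^2$ in the fixed case, and $\mathcal C^{1,2}$ (once differentiable in time and twice in space, continuously) in the moving case. The open cube with sides $(-R,R)$ in $z$-space is $Q_R$. For a matrix $A$ acting on $z$-space, $A'$ is its $ww$ block and $A''$ is its $yy$ block.

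The Monge--Amp\`ere measure of a convex function $\psi$ on an open convex subset of $\R^q$ is $\MA[\psi](B)=|\partial\psi(B)|$, the Lebesgue measure of the set of subgradients at points of $B$. It equals $\det D^2\psi\,dy$ for smooth $\psi$, and it is weakly continuous under locally uniform convergence \cite[Chapter 1]{Gut}. For a locally bounded admissible $\varphi$ we define
\begin{equation}
\label{eq:MI}
\MM_I[\varphi](B)=\int\MA[\varphi(w,\cdot)](B_w)\,dw,\qquad B_w=\{y:(w,y)\in B\}.
\end{equation}
The integrand is measurable, as is seen by mollifying $\varphi$ in $y$. For smooth $\varphi$ we have $\MM_I[\varphi]=\det(\bH\varphi)''\,dz$. On a compact set the mass of $\MA[\psi]$ is bounded in terms of $\sup|\psi|$, so dominated convergence gives the following.

\begin{lemma}
\label{lem:cont}
Let $\varphi_j$ be uniformly bounded admissible functions on an open cube that converge pointwise to $\varphi$. Then $\int\eta\,d\MM_I[\varphi_j]\to\int\eta\,d\MM_I[\varphi]$ for every continuous $\eta$ with compact support in the cube.
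\end{lemma}

\begin{definition}
The \textbf{Hessian measure} of order $q$ of a convex function $\varphi$ on $\R^n$ is $\Sq_q[\varphi]=\sum_{|I|=k}\MM_I[\varphi]$.
\end{definition}
For smooth $\varphi$ this is $S_q(D^2\varphi)\,dx$, where $S_q$ is the $q$-th elementary symmetric function of the eigenvalues. By lemma \ref{lem:cont} it is therefore the usual Hessian measure \cite{TW,CH}. Mollification shows that
\begin{equation}
\label{eq:mono}
\MM_I[c\varphi+\psi]\ge c^q\MM_I[\varphi]
\end{equation}
for convex $\varphi,\psi$ and $c>0$. By \eqref{eq:MI}, $\MM_I[\varphi]$ vanishes on sets whose projection to $w$-space is null. In particular $\Sq_q[\varphi]$ vanishes on $\HH^k$-null sets.

\section{An estimate for occupation measures}
\label{sec:est}
Only one property of an Ito process will be used: its second order operator, applied to an admissible function, has a bounded integral. We state it for measures.

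\begin{definition}
\label{def:type}
Let $M=A\mu$ be a finite measure with compact support in $Q_R$ and values in the symmetric positive semidefinite matrices on $z$-space. It is \textbf{of Ito type} if there is a constant $C$ such that
\begin{equation}
\label{eq:type}
\int\bH\varphi:dM\le C\sup_{Q_R}\big(|\varphi|+|D_x\varphi|\big)
\end{equation}
for every smooth admissible $\varphi$ on $Q_R$. We put $\nu_I[M]=(\det A')^{1/\kappa}\mu$.
\end{definition}
The function $A\mapsto(\det A')^{1/\kappa}$ is concave and homogeneous of degree one on positive semidefinite matrices. So $\nu_I[M]$ is finite and does not depend on the choice of $\mu$. For an Ito process we write $Z_t=X_t$ in the fixed case and $Z_t=(t,X_t)$ in the moving case.

\begin{lemma}
\label{lem:ito}
For every Ito process $X$ there are measures $M_1,M_2,\dots$ of Ito type with the following property. If a Borel set $B$ is null for every $\nu_I[M_j]$, then almost always $Z_t\notin B$ or $\det(a_t)_{II}=0$.
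\end{lemma}
\begin{proof}
Let $\tau_j$ be the first time at which $t+|X_t|+\int_0^t(|b|+|\sigma|^2)\,ds\ge j$, and let $R=j+1$. Put $\alpha_t=a_t/2$ in the fixed case and $\alpha_t=\diag(1,a_t/2)$ in the moving case. Define
\[M_j(B)=\E\int_0^{\tau_j}1_B(Z_t)\,\alpha_t\,dt.\]
Ito's formula gives
\[\int\bH\varphi:dM_j=\E\Big[1_{\{\tau_j>0\}}\big(\varphi(Z_{\tau_j})-\varphi(Z_0)\big)-\int_0^{\tau_j}D_x\varphi(Z_t)\,b_t\,dt\Big],\]
so \eqref{eq:type} holds with $C=j+2$. The density of $M_j$ with respect to the occupation measure of $Z$ is the conditional mean of $\alpha_t$ given $Z_t$. By Jensen's inequality,
\[\E\int_0^{\tau_j}1_B(Z_t)(\det\alpha_t')^{1/\kappa}\,dt\le\nu_I[M_j](B).\]
Since $\tau_j\to\infty$, the claim follows.
\end{proof}

We shall insert into \eqref{eq:type} a function with prescribed determinant. This idea is due to Aleksandrov and Krylov \cite{Kr76,Kr80}. It was used for divergence-free tensors by Serre \cite{Ser}, and it also underlies Lin's second derivative estimate \cite{Lin}. The new step is to take the singular measure $\nu_I[M]$ itself as the determinant. The noise controls the second derivatives in $k$ directions, so the singularity has to appear in the other $q$.

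\begin{lemma}
\label{lem:test}
Let $F\ge0$ be smooth with compact support in $Q_R$. There is a smooth admissible $\varphi$ on $Q_{2R}$ with
\[\det\bH\varphi\ge F,\qquad\sup_{Q_{2R}}|\varphi|\le c(n,R)\big(1+\|F\|_{L^1}\big).\]
\end{lemma}
\begin{proof}
In the fixed case, take a ball containing $Q_{2R}$. The equation $\det D^2\varphi=F+1$ with zero boundary values has a smooth convex solution on this ball \cite{CNS}. Aleksandrov's maximum principle \cite[Chapter 1]{Gut} gives $\sup|\varphi|^n\le c\int(F+1)$.

In the moving case we use Krylov's lemma \cite{Kr76}, \cite[Section 2.2, Lemma 1]{Kr80}, with time reversed. It states that for continuous $h\ge0$ with compact support in $Q_{2R}$ there is a function $v$ with $|v|\le c(n,R)\|h\|_{L^{n+1}}$ whose mollifications satisfy
\begin{equation}
\label{eq:krylov}
\partial_tv_\delta+a:D_x^2v_\delta\ge(\det a)^{1/(n+1)}h_\delta\quad\text{on }Q_{2R}
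\end{equation}
for all symmetric $a\ge0$ and all small $\delta$. Take $h=F^{1/(n+1)}+\chi$, where $\chi$ is a cutoff equal to $1$ on $Q_R$. Then $h_\delta^{n+1}\ge F$ for small $\delta$. The choices $a=0$ and $a=s\,e\otimes e$ with $s\to\infty$ show that $v_\delta$ is admissible. The choice $a=(\partial_tv_\delta+s)(D_x^2v_\delta+s\,\mathrm{Id})^{-1}$ with $s\downarrow0$ gives $(n+1)^{n+1}\det\bH v_\delta\ge h_\delta^{n+1}$. So $\varphi=(n+1)v_\delta$ has the required properties.
\end{proof}

\begin{lemma}
\label{lem:matrix}
For symmetric positive semidefinite matrices $A$ and $H$ on $z$-space,
\[\det A'\,\det H\le(A:H)^\kappa\det H''.\]
\end{lemma}
\begin{proof}
We may assume $H>0$. Let $S$ be the Schur complement of $H''$ in $H$. Then $\det H=\det S\det H''$ and $H\ge\diag(S,0)$. Hence $A:H\ge A':S\ge(\det A'\det S)^{1/\kappa}$, by the inequality of arithmetic and geometric means.
\end{proof}

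\begin{proposition}
\label{prop:key}
Let $M$ be of Ito type on $Q_R$ and let $\nu=\nu_I[M]$. There are a bounded admissible function $\varphi$ on $Q_{2R}$ and a constant $C$ such that
\begin{equation}
\label{eq:key}
\nu(B)^{\kappa+1}\le C\,\MM_I[\varphi](B)\quad\text{for every Borel set }B\subset Q_R.
\end{equation}
\end{proposition}
\begin{proof}
Let $\rho_\epsilon$ be an even nonnegative mollifier supported in the ball of radius $\epsilon$. Take $\epsilon<R/2$ so small that $M_\epsilon=M*\rho_\epsilon$ and $\nu_\epsilon=\nu*\rho_\epsilon$ have compact support in $Q_R$. By concavity and homogeneity,
\begin{equation}
\label{eq:jensen}
\nu_\epsilon^{\,\kappa}\le\det M_\epsilon'.
\end{equation}
Let $\varphi^\epsilon$ be given by lemma \ref{lem:test} with $F=\nu_\epsilon$. Since $\|\nu_\epsilon\|_{L^1}=\nu(Q_R)$, these functions are bounded on $Q_{2R}$ uniformly in $\epsilon$. By convexity their gradients in $x$ are uniformly bounded on $Q_{3R/2}$. The function $\varphi^\epsilon*\rho_\epsilon$ is admissible on $Q_R$, so \eqref{eq:type} gives
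\begin{equation}
\label{eq:energy}
\int M_\epsilon:\bH\varphi^\epsilon\,dz=\int\bH(\varphi^\epsilon*\rho_\epsilon):dM\le C_1
\end{equation}
with $C_1$ independent of $\epsilon$. From \eqref{eq:jensen}, the choice of $\varphi^\epsilon$ and lemma \ref{lem:matrix} we get the pointwise bound
\[\nu_\epsilon^{\,\kappa+1}\le\det M_\epsilon'\,\det\bH\varphi^\epsilon\le(M_\epsilon:\bH\varphi^\epsilon)^\kappa\det(\bH\varphi^\epsilon)''.\]
Let $\eta$ be continuous with compact support in $Q_R$ and $0\le\eta\le1$. H\"older's inequality and \eqref{eq:energy} give
\begin{equation}
\label{eq:holder}
\Big(\int\eta\,\nu_\epsilon\,dz\Big)^{\kappa+1}\le C_1^\kappa\int\eta\,d\MM_I[\varphi^\epsilon].
\end{equation}

Along a sequence $\epsilon\to0$, the functions $\varphi^\epsilon$ converge pointwise to a bounded admissible $\varphi$. In the fixed case this is the Arzel\`a--Ascoli theorem. In the moving case, apply Helly's selection theorem to the monotone functions $\varphi^\epsilon(\cdot,x)$ for rational $x$, and use the local Lipschitz bound in $x$. By lemma \ref{lem:cont}, \eqref{eq:holder} passes to the limit. Letting $\eta$ decrease to the indicator of a compact set proves \eqref{eq:key} for compact $B$. The inner regularity of $\nu$ gives the general case.
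\end{proof}

\section{Sets that carry noise}
\label{sec:sets}
A positive semidefinite matrix has rank at least $k$ exactly when one of its principal minors of size $k$ is positive. So it is enough to apply proposition \ref{prop:key} to each of the finitely many sets $I$.

\subsection{Necessary condition}
\begin{theorem}
\label{thm:nec}
For every Ito process $X$ in $\R^n$ there is a convex function $\varphi:\R^n\to\R$ such that the measure
\[B\mapsto\E\int_0^\infty1_B(X_t)\,1_{\{\rank\sigma_t\ge k\}}\,dt\]
is absolutely continuous with respect to $\Sq_{n-k}[\varphi]$. In particular, if $K$ carries noise of rank $k$, then $\Sq_{n-k}[\varphi](K)>0$ for some convex $\varphi$.
\end{theorem}
\begin{proof}
We are in the fixed case. Proposition \ref{prop:key} gives a convex function $\varphi_{j,I}$ for each $I$ and each measure $M_j$ of lemma \ref{lem:ito}. Its restriction to the cube $Q_R$ of $M_j$ is Lipschitz, so it extends to a Lipschitz convex function on $\R^n$. The extension does not change $\MM_I[\varphi_{j,I}]$ on $Q_R$. Choose $c_{j,I}>0$ so small that $\varphi=\sum c_{j,I}\varphi_{j,I}$ converges locally uniformly. If $\Sq_q[\varphi](B)=0$, then \eqref{eq:mono} and \eqref{eq:key} show that $B$ is null for every $\nu_I[M_j]$. Now apply lemma \ref{lem:ito}.
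\end{proof}

\subsection{Sufficient condition}
For the converse we have to make a process out of a convex function. We use the superposition principle \cite[Theorem 2.6]{Fig}, \cite[Theorem 2.5]{Tre}: for bounded Borel coefficients, a weakly continuous curve of probability measures that solves the Fokker--Planck equation on $[0,1]$ is the curve of marginals of a weak solution of the corresponding SDE.

\begin{lemma}
\label{lem:stat}
Let $\mu\ne0$ be a measure on $\R^n$ whose mass on balls about the origin grows at most polynomially. Let $A\ge0$ and $b_0$ be bounded Borel functions with $\dv(A\mu)=b_0\mu$. Put $\gamma(x)=c\exp(-\sqrt{1+|x|^2})$, with $c$ chosen so that $\gamma\mu$ is a probability measure. Then
\[dX=(b_0+A\nabla\log\gamma)(X)\,dt+(2A(X))^{1/2}\,dW_t\]
has a weak solution on $[0,1]$ such that every $X_t$ has law $\gamma\mu$.
\end{lemma}
\begin{proof}
The coefficients are bounded. For $\eta\in\mathcal C_c^\infty$, testing $\dv(A\mu)=b_0\mu$ with the vector field $\gamma\nabla\eta$ gives
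\[\int\big(A:D^2\eta+(b_0+A\nabla\log\gamma)\cdot\nabla\eta\big)\gamma\,d\mu=0.\]
So the constant curve $\gamma\mu$ solves the Fokker--Planck equation.
\end{proof}

\begin{theorem}
\label{thm:suf}
If $K$ is a Borel set and $\Sq_{n-k}[\varphi](K)>0$ for some convex $\varphi:\R^n\to\R$, then $K$ carries noise of rank $k$. The process can be chosen with bounded coefficients.
\end{theorem}
\begin{proof}
After changing $\varphi$ outside a large ball, we may assume that it is Lipschitz. By \eqref{eq:MI}, the measure $\mu=\Sq_q[\varphi]$ then has polynomial growth.

Let $T(H)$ be the gradient of $S_{q+1}$ at the symmetric matrix $H$. Its $i$-th eigenvalue is the $q$-th elementary symmetric function of the eigenvalues of $H$ other than the $i$-th. Hence, for $H\ge0$,
\[0\le T(H)\le S_q(H)\,\mathrm{Id},\qquad\Tr T(H)=k\,S_q(H).\]
Also $\dv T(D^2\psi)=0$ for smooth $\psi$ \cite{Rei}. Apply this to the mollifications $\varphi_\epsilon$ of $\varphi$. By lemma \ref{lem:cont}, a subsequence of $T(D^2\varphi_\epsilon)\,dx$ converges weakly to a measure $A\mu$ with
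\[0\le A\le\mathrm{Id},\qquad\Tr A=k,\qquad\dv(A\mu)=0.\]
The first two properties force $\rank A\ge k$. The process of lemma \ref{lem:stat}, with $b_0=0$, spends expected time $\int_K\gamma\,d\mu>0$ in $K$.
\end{proof}

\begin{remark}
The process constructed here may leave $K$. So the condition characterizes the sets that carry noise, while for the solvability of a given SDAE it is a necessary condition.
\end{remark}

\subsection{Second order structure}
Suppose that the fibres $K_w$ are countable. Then $\MM_I[\varphi]$ can charge $K$ only through atoms of $\MA[\varphi(w,\cdot)]$, and these are corners of $\varphi(w,\cdot)$. The next two lemmas describe where corners can lie. In the fixed case they are due to Zaj\'i\v{c}ek \cite{Zaj} and Alberti \cite{Alb}.

\begin{lemma}
\label{lem:atoms}
Let $\varphi$ be bounded and admissible on $Q_{2R}$. The points $(w,y)\in Q_R$ with $\MA[\varphi(w,\cdot)](\{y\})>0$ lie on countably many graphs $y=h(w)$, where each component of $h$ is a difference of two bounded admissible functions of $w$.
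\end{lemma}
\begin{proof}
For $\xi\in\R^q$ let $\psi_\xi(w)=\min\{\varphi(w,y)-\xi\cdot y:y\in[-R,R]^q\}$. This is a bounded admissible function of $w$. At an atom $y$, the subdifferential of $\varphi(w,\cdot)$ is a convex set of positive measure. It therefore contains points $\xi,\xi+\delta e_1,\dots,\xi+\delta e_q$ with $\xi$ and $\delta>0$ rational. For each of these points the minimum is attained at $y$. Hence
\[y_i=\delta^{-1}\big(\psi_\xi(w)-\psi_{\xi+\delta e_i}(w)\big),\qquad i=1,\dots,q.\qedhere\]
\end{proof}

\begin{lemma}
\label{lem:lusin}
A bounded admissible function $\psi$ on a cube in $\R^\kappa$ agrees with a regular function on $\R^\kappa$ outside a subset of the cube of arbitrarily small measure.
\end{lemma}
\begin{proof}
Use the distance $\varrho=|\Delta x_I|+|\Delta t|^{1/2}$, without the last term in the fixed case. Count $t$ and $\partial_t$ as having degree two. At almost every $w$ there is a polynomial $P_w$ of degree at most two with $\psi(v)-P_w(v)=o(\varrho(v,w)^2)$. This is Aleksandrov's theorem in the fixed case and Krylov's in the moving case \cite{Kr76}, \cite[Appendix 2]{Kr87}. By Egorov's theorem the expansion is uniform in $w$ on a compact set $F$ whose complement in the cube has small measure.

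If $w,v\in F$ and $\varrho(w,v)\le r$, then $P_w-P_v=o(r^2)$ on the ball of radius $r$ about $w$. Since $P_w-P_v$ is a polynomial, its derivatives of degree $l\le2$ are $o(r^{2-l})$ there, uniformly.

We now follow Whitney's construction. Let $\theta_i$ be a Whitney partition of unity on $\R^\kappa\setminus F$ for the distance $\varrho$. The supports have bounded overlap, the support of $\theta_i$ has diameter comparable to its distance $r_i$ from $F$, and the derivatives of $\theta_i$ of degree $l$ are $O(r_i^{-l})$. Let $w_i\in F$ be nearest to that support. Put $h=\psi$ on $F$ and $h=\sum\theta_iP_{w_i}$ off $F$. For $w\in F$, and $v\notin F$ with nearest point $v^*\in F$, write
\[h-P_w=\sum\theta_i\,(P_{w_i}-P_{v^*})+(P_{v^*}-P_w).\]
So the derivatives of $h-P_w$ of degree $l\le2$ at $v$ are $o(\varrho(v,w)^{2-l})$. For $v\in F$ the same bounds hold for $P_v-P_w$. It follows that $h$ is regular, and that its derivatives at $w\in F$ are those of $P_w$.
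\end{proof}

\begin{proposition}
\label{prop:cover}
Let $M$ be of Ito type. Let $K$ be a Borel set whose fibre $K_w$ is countable for almost every $w$ (in the moving case, for almost every $t$ and then almost every $x_I$). Then there are countably many regular maps $h_j:\R^\kappa\to\R^q$ whose graphs cover $\nu_I[M]$-almost all of $K$.
\end{proposition}
\begin{proof}
Take $\varphi$ from proposition \ref{prop:key}. Let $B$ be the part of $K\cap Q_R$ outside the graphs of lemma \ref{lem:atoms}. For almost every $w$, the set $B_w$ is countable and contains no atom of $\MA[\varphi(w,\cdot)]$. Hence $\MM_I[\varphi](B)=0$. By lemma \ref{lem:lusin}, each of those graphs is covered by countably many regular graphs, up to a set with null projection to $w$-space. Such a set is also $\MM_I[\varphi]$-null. Now apply \eqref{eq:key}.
\end{proof}

The assumption on the fibres holds for every $I$ if $K\subset\R^n$ has $\sigma$-finite $\HH^k$ measure. Indeed, by Eilenberg's inequality \cite[2.10.25]{Fed}, almost every fibre of a set of finite $\HH^k$ measure is finite. Combining proposition \ref{prop:cover} with lemma \ref{lem:ito}, for all $j$ and $I$, we obtain the main result.

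\begin{theorem}
\label{thm:C2}
Let $X$ be an Ito process in $\R^n$.
\begin{enumerate}
\item[(a)] Let $K\subset\R^n$ be a Borel set of $\sigma$-finite $\HH^k$ measure. There are countably many non-random $k$-dimensional $\mathcal C^2$ submanifolds $N_j$ such that, almost always,
\[X_t\in K\ \text{ and }\ \rank\sigma_t\ge k\quad\Longrightarrow\quad X_t\in\textstyle\bigcup_jN_j.\]
\item[(b)] Let $K\subset\R^{1+n}$ be a Borel set whose time sections have $\sigma$-finite $\HH^k$ measure. Then the same holds for $(t,X_t)$, where each $N_j$ is the graph of a $\mathcal C^{1,2}$ function of $t$ and of $k$ of the coordinates.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:iff}
A Borel set $K$ of $\sigma$-finite $\HH^k$ measure carries noise of rank $k$ if and only if $\HH^k(K\cap N)>0$ for some $k$-dimensional $\mathcal C^2$ submanifold $N$.
\end{corollary}
\begin{proof}
If $K$ carries noise of rank $k$, then so does some $K\cap N_j$. By theorem \ref{thm:nec} this set is not $\HH^k$-null. Conversely, after passing to a piece of $N$ and extending it, we may assume that $N$ is the graph of a $\mathcal C^2$ map $h$ over a coordinate $k$-plane. Take $X=(W,h(W))$ with a $k$-dimensional Wiener process.
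\end{proof}

\section{Index reduction for non-smooth constraints}
\label{sec:index}
Theorem \ref{thm:C2} supplies regular constraints to which Ito's formula applies. Each of them, however, holds only on a measurable set of times, which need not contain an interval. We first show that this is enough.

\subsection{Hidden constraints}
\begin{lemma}
\label{lem:local}
Let $X$ be an Ito process and let $G(t,x)$ be of class $\mathcal C^{1,2}$. Then $D_xG\,\sigma_t=0$ almost always on $\{G(t,X_t)=0\}$. Suppose in addition that $\sigma_t=\Sigma(Y_t)$ before a stopping time $\tau$, where $\Sigma$ is locally Lipschitz and $Y$ is an Ito process. Then
\[\partial_tG+D_xG\,b_t+\tfrac12a_t:D_x^2G=0\]
almost always on $\{t<\tau,\ G(t,X_t)=0\}$.
\end{lemma}
\begin{proof}
We may take $G$ to be scalar. Put $U_t=G(t,X_t)$ and write $dU=\beta\,dt+\zeta\,dW$. The two claims are $\zeta=0$ and $\beta=0$. The occupation times formula gives $\int1_{\{U=0\}}|\zeta|^2dt=0$, which is the first.

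For the second, include $X$ among the components of $Y$. The function $D_xG$ is locally Lipschitz in $x$. It is locally $\frac12$-H\"older in $t$, as is seen by comparing it with difference quotients of step $|\Delta t|^{1/2}$. By localization we may therefore assume that there is a constant $C$ such that
\[\tau\le C,\qquad\int_0^\tau\big(|\beta|+|\zeta|^2+|b^Y|+|\sigma^Y|^2\big)dt\le C,\qquad|\zeta_s-\zeta_t|^2\le C\big(|s-t|+|Y_s-Y_t|^2\big)\]
for $s,t<\tau$, where $b^Y,\sigma^Y$ are the coefficients of $Y$. Stop $U$ and $Y$ at $\tau$, so that their coefficients vanish from then on. Let $\lambda=dt\otimes\mathbb P$ on $[0,C]\times\Omega$, and put
\[S=\{t<\tau,\ U_t=0,\ \zeta_t=0\},\qquad S_s=\{(t,\omega)\in S:(t+s,\omega)\notin S\}.\]
By continuity of translations in $L^1$, $\lambda(S_s)\to0$ as $s\to0$.

The functions $\Theta_s=1+|Y_{t+s}-Y_t|^2/s$, $0<s\le1$, are uniformly integrable for $\lambda$. To see this, write $Y=Y^1+Y^2$, where the coefficients of $Y^1$ are those of $Y$ truncated at a level $L$, and $Y^2$ has coefficients $\tilde b,\tilde\sigma$. The functions $|Y^1_{t+s}-Y^1_t|^2/s$ are bounded in $L^2(\lambda)$. Moreover
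\[\frac1s\int|Y^2_{t+s}-Y^2_t|^2\,d\lambda\le2\,\E\int|\tilde\sigma|^2dt+2\,\E\Big(\int|\tilde b|\,dt\Big)^2,\]
and the right side tends to zero as $L\to\infty$. Consequently $e(s)=\int_{S_s}\Theta_s\,d\lambda\to0$ as $s\to0$.

On $S$ we have $|\zeta_{t+s}|^2\le Cs\,\Theta_s1_{S_s}$. Since $1_S$ is adapted, the Ito isometry gives
\[\int_S\Big|\frac1r\int_t^{t+r}\zeta\,dW\Big|^2d\lambda\le\frac C{r^2}\int_0^rs\,e(s)\,ds\longrightarrow0\qquad(r\to0).\]
Also $r^{-1}\int_t^{t+r}\beta\,ds\to\beta_t$ in $L^1(\lambda)$. Hence $U_{t+r}/r\to\beta_t$ in $L^1(S,\lambda)$. But $U_{t+r}=0$ on $S\setminus S_r$, and $\lambda(S_r)\to0$. So $\beta=0$ almost everywhere on $S$.
\end{proof}

We say that a local solution of \eqref{eq:sdae} has \textbf{\textit{Lipschitz noise}} if $\sigma$ and $\Gamma$ are locally Lipschitz, and either $u$ is an Ito process or $\sigma$ and $\Gamma$ do not depend on $u$. The following theorem gives the hidden constraints of \cite[Lemma 3.1]{SR} without any smoothness of $g$.

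\begin{theorem}
\label{thm:index}
Let $(x,u)$ be a local solution of \eqref{eq:sdae}, with Borel coefficients.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma=0$, that each set $\{g(t,\cdot)=0\}$ has $\sigma$-finite $\HH^k$ measure, and that $\rank\sigma\ge k$ along the solution. There are countably many $\mathcal C^{1,2}$ maps $G_j:\R^{1+n}\to\R^{n-k}$, with $D_xG_j$ surjective, such that almost always before $\tau$ there is a $j$ with
\[G_j(t,x_t)=0,\qquad\Img\sigma=\ker D_xG_j.\]
If the solution has Lipschitz noise, then also
\begin{equation}
\label{eq:drift}
\partial_tG_j+D_xG_j\,f+\tfrac12\sigma\sigma^T:D_x^2G_j=0.
\end{equation}
\item[(b)] Suppose that $\rank\sigma=n$ along the solution, with $g$ and $\Gamma$ arbitrary. There are countably many $\mathcal C^{1,2}$ maps $g_j$ such that almost always before $\tau$ there is a $j$ with
\[g(t,x_t)=g_j(t,x_t),\qquad D_xg_j\,\sigma+\Gamma=0.\]
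If the solution has Lipschitz noise, then \eqref{eq:drift} also holds with $g_j$ in place of $G_j$.
\end{enumerate}
If $g$ does not depend on $t$, then $G_j$ and $g_j$ can be chosen independent of $t$.
\end{theorem}
\begin{proof}
For (a), apply theorem \ref{thm:C2} to $K=g^{-1}(0)$. Each $N_j$ obtained there is a graph $y=h_j(w)$, and we put $G_j=y-h_j(w)$. Lemma \ref{lem:local} gives $\Img\sigma\subset\ker D_xG_j$. Equality holds because the kernel has dimension $k$. The second part of the lemma, with $Y=(t,x,u)$ or $Y=(t,x)$, gives \eqref{eq:drift}.

For (b), adjoin $y_t=\int_0^t\Gamma\,dW$ to the state, as in \cite{SR}. The Ito process $(x,y)$ in $\R^{n+p}$ stays on the Borel set $\{y=-g(t,x)\}$. For $I=\{1,\dots,n\}$ the fibres of this set are single points, and $(a_t)_{II}=\sigma\sigma^T$ is invertible. Proposition \ref{prop:cover} and lemma \ref{lem:ito} give the maps $g_j=-h_j$. Now apply lemma \ref{lem:local} to $y+g_j(t,x)$.

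When $g$ does not depend on $t$, use the fixed case throughout.
\end{proof}

\begin{remark}
The covering argument in (b) allows $y$ to have a drift, and so it gives a converse to Ito's formula. Let $x$ be an Ito process with $a_t$ invertible. If $g$ is Borel and $g(t,x_t)$ is an Ito process, then along $x$ the function $g$ agrees almost always with one of countably many $\mathcal C^{1,2}$ functions.
\end{remark}

\subsection{Ill-posed equations}
When the noise depends only on the state, the unknown maps $G_j$ can be eliminated. The resulting test involves the constraint only through its dimension. We write $\sigma_1,\dots,\sigma_d$ for the columns of $\sigma$.

\begin{corollary}
\label{cor:frob}
Let $\Gamma=0$, let $g=g(x)$ be Borel with $g^{-1}(0)$ of $\sigma$-finite $\HH^k$ measure, and let $\sigma=\sigma(x)$ be $\mathcal C^1$ with $\rank\sigma(x_0)\ge k$. Suppose that \eqref{eq:sdae} has a local solution starting at $x_0$. Then $\rank\sigma(x_0)=k$ and
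\[[\sigma_i,\sigma_l](x_0)\in\Img\sigma(x_0)\quad\text{for all }i,l.\]
If $f$ and $u$ are continuous and $u(0)=u_0$, then also $f(0,x_0,u_0)-\frac12\sum_i(D\sigma_i\,\sigma_i)(x_0)\in\Img\sigma(x_0)$.
\end{corollary}
\begin{proof}
Reduce $\tau$ so that $\rank\sigma\ge k$ along the solution. Let $G$ be one of the maps of theorem \ref{thm:index}(a), and put $N=G^{-1}(0)$ and $\zeta_i=DG\,\sigma_i$. The functions $\zeta_i$ are $\mathcal C^1$. Let $E$ be the set of their common zeros in $N$. At each density point $x$ of $E$ in $N$, every $D\zeta_i$ vanishes on $T_xN$. The other points of $E$ form an $\HH^k$-null set, in which the solution spends no time by theorem \ref{thm:nec}.

So almost always before $\tau$, the point $x_t$ is such a density point for some $G$, with $\Img\sigma=\ker DG=T_{x_t}N$ and with \eqref{eq:drift} in force. There
\[DG\,[\sigma_i,\sigma_l]=D\zeta_l\,\sigma_i-D\zeta_i\,\sigma_l=0\]
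and
\[DG\Big(f-\frac12\sum_iD\sigma_i\,\sigma_i\Big)=DG\,f+\frac12\sigma\sigma^T:D^2G-\frac12\sum_iD\zeta_i\,\sigma_i=0.\]
Thus the columns of $\sigma$, their brackets and the corrected drift span a space of dimension at most $k$. This is a closed condition on the vectors. Let $t\to0$ through such times.
\end{proof}

\subsection{Examples}
\textbf{\textit{Example 1: tangency is not enough.}} Let $h\in\mathcal C^1(\R^{n-1})$ agree with no $\mathcal C^2$ function on a set of positive measure. A primitive $h_0(x_1)$ of a typical Brownian path is one such function, since that path is approximately differentiable almost nowhere. With $x=(x',x_n)$, consider
\[dx'=u'\,dt+dW_t,\qquad dx_n=u_n\,dt+Dh(x')\,dW_t,\qquad0=x_n-h(x').\]
The noise is tangent to the constraint at every point, and the drift is entirely free. By corollary \ref{cor:iff} there is no local solution. The same holds for every other noise coefficient of rank $n-1$, even one that depends on $u$.

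\medskip\noindent
\textbf{\textit{Example 2: the bracket condition.}} In $\R^3$ let $\sigma_1=(1,0,-x_2/2)$ and $\sigma_2=(0,1,x_1/2)$, so that $[\sigma_1,\sigma_2]=(0,0,1)$. By corollary \ref{cor:frob}, no integrable drift keeps the state on a Borel set of $\sigma$-finite area. The proof uses the full second order regularity. Indeed, there are surfaces of class $\mathcal C^{1,\alpha}$, for every $\alpha<1$, that are tangent to $\sigma_1$ and $\sigma_2$ on a set of positive area \cite{Bal}.

\medskip\noindent
\textbf{\textit{Example 3: the rank must match the dimension.}} The process $X_t=(t,h_0(t),W_t)$ has noise of rank one and lies on a $\mathcal C^1$ surface. It spends no time on any $\mathcal C^2$ surface. Otherwise the two surfaces would meet in positive area. Near a density point of the intersection the $\mathcal C^2$ surface would be a graph over $(x_1,x_3)$, and by Fubini's theorem $h_0$ would agree with a $\mathcal C^2$ function on a set of positive measure.

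\medskip\noindent
\textbf{\textit{Example 4: the drift constraint can fail without Lipschitz noise.}} In the plane let $L=\{x_2=0\}$ and
\[P=\{x_2\le0\}\cup\{(i2^{-j},2^{-j}):i\in\mathbb Z,\ j\ge0\},\qquad\varphi(x)=\sup_{\xi\in P}\big(\xi\cdot x-\tfrac12|\xi|^2\big)=\tfrac12|x|^2-\tfrac12\dist(x,P)^2.\]
The function $\varphi$ is convex and equals $|x|^2/2$ below $L$. It is differentiable at every point of $L$, so $D^2\varphi$ gives no mass to $L$. Above $L$ we have $\dist(x,P)<x_2$, so there $\varphi$ is locally a maximum of finitely many affine functions. The cofactor matrix of the measure $D^2\varphi$ is therefore $M_++1_{\{x_2<0\}}\mathrm{Id}\,dx$, where $M_+$ is carried by a locally finite family of edges in the open upper half plane. It has rank one and is tangent to these edges.

The cofactor matrix is divergence free, so $\dv M_+=e_2\,\HH^1|_L$. Write
\[M_++e_1\otimes e_1\,\HH^1|_L=A\mu,\qquad\Tr A=1.\]
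Lemma \ref{lem:stat} applies with $b_0=e_21_L$. The union $K$ of $L$ and the edges is closed and has $\sigma$-finite length. The resulting process stays in $K$ at all times, so it solves an SDAE with $g=\dist(\cdot,K)$ and bounded Borel noise of rank one. It spends positive time on the straight line $L$, where the normal component of its drift is $1$. Equation \eqref{eq:drift} would make that component zero, because a $\mathcal C^2$ curve has the tangent and curvature of $L$ at almost every point that it shares with $L$.

\section{Comparison with the theory of varifolds}
\label{sec:var}
Definition \ref{def:type} does not mention a process, and other objects satisfy it. A $k$-varifold $V$ in an open subset of $\R^n$ is a Radon measure on pairs $(x,\Pi)$, where $\Pi$ is an orthogonal projection of rank $k$. Its weight $\|V\|$ is the marginal in $x$, and its first variation is $\delta V(Y)=\int\Pi:DY\,dV$. The first variation is locally bounded if $|\delta V(Y)|\le C\sup|Y|$ for vector fields $Y$ supported in any given compact set. Allard's rectifiability theorem \cite{All} then covers almost all of the set of positive upper density by $\mathcal C^1$ submanifolds. The same hypothesis gives one more derivative.

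\begin{corollary}
\label{cor:var}
Let $V$ be a $k$-varifold with locally bounded first variation, and let
\[K=\Big\{x:\limsup_{r\to0}r^{-k}\|V\|(B_r(x))>0\Big\}.\]
Then $\|V\|$-almost all of $K$ is covered by countably many $k$-dimensional $\mathcal C^2$ submanifolds. In particular, if $V$ is rectifiable, then $\|V\|$ is carried by such submanifolds.
\end{corollary}
\begin{proof}
The set $K$ is Borel, and it has $\sigma$-finite $\HH^k$ measure \cite[2.10.19]{Fed}. Let $A(x)$ be the mean of $\Pi$ given $x$. Then $0\le A\le\mathrm{Id}$ and $\Tr A=k$, so $\rank A\ge k$. For a smooth cutoff $\chi\ge0$,
\[\int\chi A:D^2\varphi\,d\|V\|=\delta V(\chi\nabla\varphi)-\int A\nabla\chi\cdot\nabla\varphi\,d\|V\|.\]
Hence $\chi A\|V\|$ is of Ito type. Apply proposition \ref{prop:cover} for every $I$ and for countably many cutoffs. If $V$ is rectifiable, then $\|V\|$ is carried by $K$.
\end{proof}

This contains the rectifiability statement of \cite{Men}, and it needs neither the density bound nor the curvature bound of \cite{San}. For integral varifolds Menne also proves that the generalized mean curvature agrees with that of the covering submanifolds. That statement does not extend to all real multiplicities. The measure $A\mu$ of example 4 defines a rectifiable $1$-varifold whose generalized mean curvature is $e_2$ on the straight line $L$.

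The moving case applies to mean curvature flow. By a Brakke flow \cite{Bra} we mean a Borel family of rectifiable $k$-varifolds $V_t$, $0<t<T$, with the following properties. The measure $\mu=\|V_t\|\,dt$ is locally finite. For almost every $t$ we have $\delta V_t(Y)=-\int\mathbf h\cdot Y\,d\|V_t\|$, with $\mathbf h\in L^2_{loc}(\mu)$. Finally, for all smooth compactly supported $\eta\ge0$,
\[\Lambda(\eta):=\int\big(\partial_t\eta+\mathbf h^\perp\cdot\nabla\eta-|\mathbf h|^2\eta\big)\,d\mu\ge0.\]

\begin{corollary}
The measure $\mu$ of a Brakke flow is carried by countably many graphs of $\mathcal C^{1,2}$ functions of $t$ and of $k$ of the coordinates.
\end{corollary}
\begin{proof}
Being a nonnegative distribution, $\Lambda$ is a Radon measure. Taking $\eta=\chi\varphi$, with a space-time cutoff $\chi\ge0$, bounds $\int\chi\,\partial_t\varphi\,d\mu$ by $C\sup(|\varphi|+|D_x\varphi|)$. The term $\int\chi\Pi:D_x^2\varphi\,d\mu$ is bounded as in corollary \ref{cor:var}. So $\chi\diag(1,\Pi)\mu$ is of Ito type in the moving case. Apply proposition \ref{prop:cover} to the set of $(t,x)$ at which $\|V_t\|$ has positive upper $k$-density.
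\end{proof}

\section{Concluding remarks}
\label{sec:concl}
The Borel sets that carry noise of rank $k$ are those charged by a Hessian measure of order $n-k$. Among sets of $\sigma$-finite $\HH^k$ measure, they are those that meet a $\mathcal C^2$ submanifold of dimension $k$ in positive measure. So when the rank of the noise equals the dimension of the constraint set, the existence of a solution already provides the two derivatives used in index reduction. The noise is then tangent to the covering submanifolds, and with Lipschitz noise the drift obeys the usual hidden constraint.

When the constraint set has larger dimension, the criterion by Hessian measures still applies, but example 3 shows that $\mathcal C^2$ regularity of the set is lost. We leave open which hidden constraints of second order survive in that case.

\end{document}
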